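# An elementary proof of finite-sample oracle inequalities for Gaussian-gated mixture of experts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture of experts (MoE) models describe heterogeneous regression data by mixtures whose weights depend on the covariates. Nguyen, Nguyen, Chamroukhi and Forbes obtained weak oracle inequalities for penalized maximum likelihood in two Gaussian-gated families, called GLoME and BLoME. Their proofs rest on general model selection theorems and on Hellinger bracketing of the gates and the experts. We prove both inequalities directly, using parameter grids, a union bound for exponential moments, and calculus in one variable. No chaining and no theorem of empirical process theory is needed. For GLoME models, the argument also lowers the leading constant from an arbitrary $C_1>1$ to $1$.

## 1. Introduction

### 1.1. Mixture of experts models

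MoE models [8] are conditional mixtures in which both the weights (gates) and the components (experts) vary with the covariate. Normalized Gaussian gates were proposed in [15]. Following Nguyen, Nguyen, Chamroukhi and Forbes [13], we combine them with Gaussian experts and speak of *Gaussian-gated localized MoE* (GLoME) models. When the covariance matrices of the experts are block-diagonal, we speak of BLoME models.

### 1.2. Goals

The number of experts, the complexity of their means and the block structures have to be selected from the data. Theorem 3.1 of [13] justifies a penalty of order $\dim(S_m)\ln n$ for a deterministic collection of GLoME models $S_m$. Theorem 3.2 of [13] does the same for a random subcollection of BLoME models. Our goal is a short, self-contained proof of both.

### 1.3. Related literature

The proofs in [13] apply the selection theorems of Cohen and Le Pennec [5] and Devijver [6], which rely on the chaining bounds of [10]. Their entropy hypotheses are checked through separate constructions for gates, means and covariance matrices, building on [7, 11, 12].

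We follow instead the information-theoretic method of Barron and Cover [1]. The closest earlier work is that of Zhang [16]. It contains the exponential moment argument with a power $\alpha$ of the likelihood ratio, the resulting factor $1/(1-\alpha)$, and the use of upper brackets, which it takes from [3]. Uncountable parameter sets are also treated in [2, 4]. Cohen and Le Pennec [5, Section 2.4] point out that this method gives a related bound for a discretized estimator, in a different loss and conditionally on the design.

Two further devices below are standard: comparing divergences through their generating functions [14], and normalizing an empirical process by a variance bound [10].

### 1.4. Main contributions

We show that the elementary method reaches the estimator, the loss and the random design of [13]. Three observations make this possible.

1. The penalty already pays for a parameter grid of mesh $1/n$, so chaining is unnecessary.
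2. The log-density is a difference of two log-sum-exp functions. One Lipschitz estimate therefore treats gates and experts together, for every block structure.
3. A scalar inequality turns a power of the likelihood ratio into the Jensen–Kullback–Leibler loss, without passing through the Hellinger distance.

These observations alone prove Proposition 3.3, which contains [13, Theorem 3.1] whenever the optimization tolerances do not exceed the penalty.

### 1.5. Main challenges

In [13] the tolerances are unrestricted and enter the risk bound with coefficient exactly $1$. An entropy bound cannot give this by itself (Remark A.1). One additional lemma, on likelihood ratios above $2$, covers all tolerances and also yields the leading constant $1$.

### 1.6. Organization

Section 2 fixes the framework, Section 3 states the results, and Section 4 proves them. Section 5 concludes. Three technical lemmas are proved in Appendix A.

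## 2. Notation and framework

We observe independent pairs $Z_i=(X_i,Y_i)\in\mathbb R^D\times\mathcal Y$, $1\le i\le n$, where $\mathcal Y=[0,1]^L$. As in [13], $Y_i$ plays the role of the covariate. Its law is arbitrary and may depend on $i$. Given $Y_i=y$, the variable $X_i$ has an unknown density $s_0(\cdot\mid y)$. We write $|\cdot|$ for the Euclidean norm, $\phi$ for Gaussian densities, and $\ln_+=\max(\ln,0)$.

### 2.1. GLoME and BLoME models

The candidate conditional densities are
$$
s_\theta(x\mid y)=\sum_{k=1}^K\frac{\pi_k\phi_L(y;c_k,\Gamma_k)}{\sum_{j=1}^K\pi_j\phi_L(y;c_j,\Gamma_j)}\,\phi_D(x;\upsilon_k(y),\Sigma_k).
$$
We keep the boundedness conditions of [13], in which all bounds are fixed positive numbers.

- **Gates.** We have $\sum_k\pi_k=1$, $\pi_k\ge a_\pi$ and $\|c_k\|_\infty\le A_c$. The eigenvalues of $\Gamma_k$ lie in $[a_\Gamma,A_\Gamma]$.
- **Means.** Each coordinate of $\upsilon_k$ is a linear combination, with coefficients in $[-T,T]$, either of $d$ given bounded functions or of the monomials of degree at most $d$.
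- **Covariances.** In a GLoME model, $(\det\Sigma_k)^{1/D}$ and the eigenvalues of $\Sigma_k/(\det\Sigma_k)^{1/D}$ lie in fixed compact subintervals of $(0,\infty)$. In a BLoME model, $\Sigma_k$ is block-diagonal along a partition $B_k$ of $\{1,\dots,D\}$, and its eigenvalues lie in such an interval.

In both cases the eigenvalues of $\Sigma_k$ lie in a fixed interval $[a_\Sigma,A_\Sigma]\subset(0,\infty)$.

### 2.2. Collections of models

A model $S_m=\{s_\theta:\theta\in\Theta_m\}$ is indexed by $m=(K,d)$ in the GLoME case and by $m=(K,d,B_1,\dots,B_K)$ in the BLoME case. Since $K\le K_{\max}$ and $d\le d_{\max}$, the index set $\mathcal M$ is finite.

The vector $\theta$ lists the free parameters: $\pi_1,\dots,\pi_{K-1}$, the $c_k$, the coefficients of the $\upsilon_k$, and the upper triangular entries of the $\Gamma_k$ and of (the blocks of) the $\Sigma_k$. Its length is $p_m=\dim(S_m)\ge1$. The appendix of [13] omits the $KD$ diagonal entries of the $\Sigma_k$ from the BLoME count. That count is at least $p_m/2$, so doubling $\kappa$ below covers it.

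We fix weights $z_m\ge0$ and put $\Xi=\sum_{m\in\mathcal M}e^{-z_m}$. A constant *depends only on the collection* if it is determined by $D,L,K_{\max},d_{\max}$, the basis functions and the bounds above.

### 2.3. Loss functions and penalized maximum likelihood estimator

For $\rho\in(0,1)$, the tensorized Kullback–Leibler and Jensen–Kullback–Leibler divergences are
$$
\mathrm{KL}^{\otimes n}(s_0,s)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(s_0(\cdot\mid Y_i),s(\cdot\mid Y_i)\big),\qquad
\mathrm{JKL}^{\otimes n}_\rho(s_0,s)=\frac1\rho\,\mathrm{KL}^{\otimes n}\big(s_0,(1-\rho)s_0+\rho s\big).
$$

Fix tolerances $\eta,\eta'\ge0$. The estimator $\hat s_m$ minimizes $-\sum_i\ln s(X_i\mid Y_i)$ over $S_m$ up to $\eta$. The index $\hat m$ minimizes $-\sum_i\ln\hat s_m(X_i\mid Y_i)+\mathrm{pen}(m)$ up to $\eta'$ over a nonempty set $\widetilde{\mathcal M}\subset\mathcal M$. Unless stated otherwise, $\widetilde{\mathcal M}=\mathcal M$. All these choices are assumed measurable.

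## 3. Main results

### 3.1. Deterministic collection of GLoME models

**Theorem 3.1 (Oracle inequality for GLoME models).** *There is a constant $C$, depending only on the collection, with the following property. For every $\rho\in(0,1)$ there is $\kappa$, depending only on $\rho$, such that if*
$$
\mathrm{pen}(m)\ge\kappa\big[(C+\ln n)p_m+z_m\big]\qquad\text{for all }m\in\mathcal M,
$$
*then*
$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\hat s_{\hat m})\le\inf_{m\in\mathcal M}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\mathrm{pen}(m)}n\Big)+\frac{\kappa\Xi}n+\frac{\eta+\eta'}n .
$$

Theorem 3.1 of [13] is the weaker inequality in which the first two terms are multiplied by $C_1>1$.

### 3.2. Random subcollection of BLoME models

**Theorem 3.2 (Oracle inequality for BLoME models).** *Let $\tau,\epsilon_{KL}>0$, and suppose that every $S_m$ contains some $\bar s_m$ with*
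$$
\mathrm{KL}^{\otimes n}(s_0,\bar s_m)\le\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\epsilon_{KL}}n,\qquad \bar s_m\ge e^{-\tau}s_0 .
$$
*Let $\widetilde{\mathcal M}\subset\mathcal M$ be random. There is a constant $C$ with the following property. For all $\rho\in(0,1)$ and $C_1>1$ there are $\kappa$ and $C_2$, depending only on $\rho$ and $C_1$, such that if*
$$
\mathrm{pen}(m)\ge\kappa\big[(C+\ln n)p_m+(1\vee\tau)z_m\big]\qquad\text{for all }m\in\mathcal M,
$$
*then*
$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\hat s_{\hat m})\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{2\,\mathrm{pen}(m)}n\Big)+C_2(1\vee\tau)\frac{\Xi^2}n+\frac{\eta+\eta'}n .
$$

This is Theorem 3.2 of [13]. As there, $\epsilon_{KL}$ is fixed before $C$ is chosen. Our $C$ is the larger of $\epsilon_{KL}$ and a constant that depends only on the collection.

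### 3.3. Explicit penalty constants

Put $C_0=1+\ln\lceil2A^3\rceil$, where $A$ is the constant of Lemma 4.1 below, and
$$
H_m=(C_0+\ln n)p_m+z_m .
$$

**Proposition 3.3.** *For either collection, if $\kappa\ge1/(1-\rho)$ and $\mathrm{pen}(m)\ge\kappa H_m$ for all $m$, then*
$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\hat s_{\hat m})\le\frac{\kappa}{\kappa-1}\left[\inf_{m\in\mathcal M}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\mathrm{pen}(m)}n\Big)+\frac{\kappa\ln\Xi+\eta+\eta'}n\right].
$$

Suppose that $\eta+\eta'\le\min_m\mathrm{pen}(m)$. Then $\frac{\kappa}{\kappa-1}(\eta+\eta')\le\eta+\eta'+\frac{\mathrm{pen}(m)}{\kappa-1}$ for every $m$. Taking also $\kappa\ge1+2/(C_1-1)$ gives [13, Theorem 3.1] with $C=C_0$.

For $\rho=1/2$, Proposition 3.3 has leading constant $2$ at $\kappa=2$. The value computed in [13, Section 3.3] for these parameters is about $2\times10^6$.

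## 4. Proofs of the oracle inequalities

For a function $f$ on $\mathbb R^D\times\mathcal Y$, write
$$
\widehat Pf=\sum_{i=1}^nf(Z_i),\qquad Pf=\sum_{i=1}^n\mathbb Ef(Z_i).
$$
Let $u_s=s/s_0$, which is almost surely well defined at each $Z_i$, and let $\psi(u)=\rho^{-1}\ln(1-\rho+\rho u)$. Put
$$
\ell(s)=-\widehat P\ln u_s,\qquad J(s)=-P\psi(u_s).
$$
For $s\in S_m$ we have
$$
Pu_s\le n,\qquad \mathbb E\,\ell(s)=n\,\mathrm{KL}^{\otimes n}(s_0,s),\qquad J(s)=n\,\mathrm{JKL}_\rho^{\otimes n}(s_0,s).
$$
The only property of the estimator that we use is
$$
\ell(\hat s_{\hat m})+\mathrm{pen}(\hat m)\le\ell(s)+\mathrm{pen}(m)+\eta+\eta'\qquad(m\in\widetilde{\mathcal M},\ s\in S_m).\tag{4.1}
$$
Inequalities between random variables hold almost surely. Suprema over parameters are measurable by continuity in $\theta$. Lemmas 4.1–4.5 and Proposition 4.6 apply to both collections.

### 4.1. A uniform bound for likelihood ratios

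The first lemma, proved in Appendix A.1, contains what we need to know about the models. Its part (c) is used only in Lemma 4.5.

**Lemma 4.1.** *There is $A\ge1$, depending only on the collection, such that $\Theta_m\subset[-A,A]^{p_m}$ and, for all $m$, all $\theta,\theta'\in\Theta_m$ and all $x,y$:*

*(a)* $|\ln s_\theta(x\mid y)-\ln s_{\theta'}(x\mid y)|\le A(1+|x|^2)\|\theta-\theta'\|_\infty$;

*(b)* $\int s_\theta(x\mid y)\,e^{(1+|x|^2)/A}\,dx\le2$;

*(c)* $|\ln s_\theta(x\mid y)+Q_\theta(x)|\le A(1+|x|)$, *where* $Q_\theta(x)=\frac12\min_kx^\top\Sigma_k^{-1}x$.

The next lemma is the union bound underlying [1, 16].

**Lemma 4.2.** *Let $f_j$ be finitely many positive functions with $Pf_j<\infty$, let $a_j\in\mathbb R$, and put $W=\max_j\{\widehat P\ln f_j-P(f_j-1)-a_j\}$. Then $\mathbb Ee^W\le\sum_je^{-a_j}$, and hence $\mathbb EW\le\ln\sum_je^{-a_j}$.*

*Proof.* By independence and $t\le e^{t-1}$, we have $\mathbb Ee^{\widehat P\ln f_j}=\prod_i\mathbb Ef_j(Z_i)\le e^{P(f_j-1)}$. Bound the maximum of the exponentials by their sum, then apply Jensen's inequality. ∎

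**Lemma 4.3.** *Let $f:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $h$ be a $1$-Lipschitz function with $f-1\le h$. There is a random variable $W$ with $\mathbb EW\le\ln\Xi$ such that*
$$
\widehat P\ln f(u_s)\le Ph(u_s)+H_m+W\qquad\text{for all }m\in\mathcal M,\ s\in S_m .
$$

*Proof.* Cut $[-A,A]^{p_m}$ into $N_m=(n\lceil2A^3\rceil)^{p_m}$ cubes of side at most $1/(A^2n)$. For each cube that meets $\Theta_m$, let $t$ be the pointwise supremum of the densities of $S_m$ with parameter in that cube. If $s$ is one of these densities, Lemma 4.1(a) gives
$$
s\le t\le s\,e^{(1+|x|^2)/(An)} .
$$
By Lemma 4.1(b) and Jensen's inequality, $\int t(x\mid y)\,dx\le2^{1/n}\le1+1/n$ for every $y$. Hence $P|u_t-u_s|\le1$.

Apply Lemma 4.2 to all the functions $f(u_t)$, with $a_j=z_m+\ln N_m$ for those coming from $S_m$. Then $\mathbb EW\le\ln\Xi$ and
$$
\widehat P\ln f(u_s)\le\widehat P\ln f(u_t)\le Ph(u_t)+z_m+\ln N_m+W\le Ph(u_s)+1+z_m+\ln N_m+W .
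$$
Finally, $1+z_m+\ln N_m\le H_m$. ∎

To choose $f$ and $h$, we use the following scalar inequalities, proved in Appendix A.2. Write
$$
\bar u=\min(u,2),\qquad r(u)=(\bar u-1)^2,\qquad G(u)=\ln(u/\bar u).
$$

**Lemma 4.4.** *Let $u>0$.*

*(a) If $0<\alpha\le1-\rho$, then $u^\alpha-1\le\alpha^2(u-1)+\alpha(1-\alpha)\psi(u)$. The right side is $1$-Lipschitz in $u$.*

*(b) If $\alpha=(1-\rho)/10$, then $\bar u^\alpha-1\le\alpha\psi(\bar u)-\alpha^2r(u)$. The right side is $1$-Lipschitz in $u$. Moreover, $\psi(\bar u)\le\psi(u)-(1+\alpha)G(u)$.*

### 4.2. Proof for deterministic collections

*Proof of Proposition 3.3.* Take $\alpha=1/\kappa$. Apply Lemma 4.3 with $f(u)=u^\alpha$ and with $h$ the right side in Lemma 4.4(a). Since $P(u_s-1)\le0$, dividing by $\alpha$ gives
$$
(1-\alpha)J(s)\le\ell(s)+\kappa H_m+\kappa W\qquad(m\in\mathcal M,\ s\in S_m).
$$
Use this at $\hat s_{\hat m}$ and then apply (4.1). For every fixed $m$ and $s\in S_m$,
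$$
(1-\alpha)J(\hat s_{\hat m})\le\ell(s)+\mathrm{pen}(m)+\eta+\eta'+\kappa W .
$$
Take expectations, divide by $(1-\alpha)n$, and minimize over $m$ and $s$. ∎

To remove the factor $1-\alpha$, we repeat this argument with the likelihood ratio truncated at $2$. The part that is cut off is controlled by the next lemma, proved in Appendix A.3. Write $G_s=G(u_s)$, $r_s=r(u_s)$ and $\sigma(s)=P(G_s+r_s)<\infty$.

**Lemma 4.5.** *There is $C_*$, depending only on the collection, such that for $0<\alpha\le1/10$ the variable*
$$
R=\sup_{m\in\mathcal M}\ \sup_{s\in S_m}\big\{(\widehat P-P)G_s-\alpha\sigma(s)\big\}
$$
*satisfies $\mathbb ER\le\alpha^{-4}(C_*+\ln n)$.*

**Proposition 4.6.** *Let $\bar C=\max(C_0,C_*)$ and $\kappa_\rho=2\,(10/(1-\rho))^4$. There is a random variable $V$ with $\mathbb EV\le\kappa_\rho\ln_+\Xi$ such that*
$$
J(s)\le\ell(s)+\kappa_\rho\big[(\bar C+\ln n)p_m+z_m\big]+V\qquad\text{for all }m\in\mathcal M,\ s\in S_m .
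$$

*Proof.* Take $\alpha=(1-\rho)/10$, $f(u)=\bar u^\alpha$ and $h(u)=\alpha\psi(\bar u)-\alpha^2r(u)$. By Lemma 4.4(b), these satisfy the hypotheses of Lemma 4.3, and
$$
\widehat P\ln f(u_s)=-\alpha\big[\ell(s)+\widehat PG_s\big],\qquad Ph(u_s)\le-\alpha\big[J(s)+PG_s+\alpha\sigma(s)\big].
$$
Lemma 4.3 therefore gives
$$
J(s)\le\ell(s)+(H_m+W)/\alpha+R.
$$
Put $V=W/\alpha+R-\alpha^{-4}(\bar C+\ln n)$. Lemma 4.5 gives $\mathbb EV\le\alpha^{-1}\ln\Xi$. Both claims follow because $\kappa_\rho=2\alpha^{-4}$ and $p_m\ge1$. ∎

*Proof of Theorem 3.1.* Take $C=\bar C$ and $\kappa=\kappa_\rho$. Proposition 4.6 at $\hat s_{\hat m}$, followed by (4.1), gives
$$
J(\hat s_{\hat m})\le\ell(s)+\mathrm{pen}(m)+\eta+\eta'+V\qquad(m\in\widetilde{\mathcal M},\ s\in S_m).\tag{4.2}
$$
Here $\widetilde{\mathcal M}=\mathcal M$. Take expectations for fixed $m$ and $s$, use $\ln_+\Xi\le\Xi$, divide by $n$, and minimize. ∎

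### 4.3. Proof for random subcollections

*Proof of Theorem 3.2.* Take
$$
C=\max(\bar C,\epsilon_{KL}),\qquad\kappa=\max\Big(\kappa_\rho,\ C_1,\ \frac2{\ln C_1}\Big),\qquad\mu=\frac{\ln C_1}{2(1\vee\tau)} .
$$
Inequality (4.2) still holds. Since the best index in $\widetilde{\mathcal M}$ is random, we must bound $\ell(\bar s_m)$ for all $m$ at once. In [6] this is done with Bernstein's inequality; here Lemma 4.2 suffices.

For $u\ge e^{-\tau}$,
$$
u^{-\mu}-1\le-\mu C_1\ln u+\mu(C_1-1)(u-1).
$$
Indeed, the two sides have the same value and slope at $u=1$. Their second derivatives are ordered in the same way, because $(1+\mu)u^{-\mu}\le e^{\mu(1+\tau)}\le C_1$.

Apply Lemma 4.2 with $f_m=u_{\bar s_m}^{-\mu}$ and $a_m=z_m$. As $P(u_{\bar s_m}-1)\le0$, we obtain $W'$ with $\mathbb EW'\le\ln\Xi$ such that, for every $m\in\mathcal M$,
$$
\ell(\bar s_m)\le C_1n\,\mathrm{KL}^{\otimes n}(s_0,\bar s_m)+\frac{z_m+W'}\mu\le C_1n\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\mathrm{pen}(m)+\frac{W'}\mu .
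$$
The last step uses $C_1\epsilon_{KL}+z_m/\mu\le\mathrm{pen}(m)$.

Insert this in (4.2), minimize over $m\in\widetilde{\mathcal M}$, and take expectations. Since $\ln_+\Xi\le\Xi^2$, we have $\mathbb E(V+W'/\mu)\le2\kappa(1\vee\tau)\Xi^2$. The theorem follows with $C_2=2\kappa$. ∎

## 5. Conclusion and perspectives

Both oracle inequalities of [13] follow from one union bound, applied to suitable functions of the likelihood ratio. Proposition 3.3 uses only a bounded parameter set and parts (a) and (b) of Lemma 4.1, so it extends to any family with these properties. The constant $C_*$, which pays for arbitrary tolerances and for the leading constant $1$, has not been optimized and may be much larger than $C_0$. Its best dependence on the collection remains to be determined.

## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 4.1: regularity of the models

Put $w_k=\ln\pi_k+\ln\phi_L(y;c_k,\Gamma_k)$ and $e_k=\ln\phi_D(x;\upsilon_k(y),\Sigma_k)$. Then
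$$
\ln s_\theta(x\mid y)=\ln\sum_k\exp(w_k+e_k)-\ln\sum_k\exp(w_k).
$$
A Gaussian log-density is a quadratic polynomial whose coefficients are smooth functions of the mean and the covariance. These coefficients are therefore bounded and Lipschitz on each compact convex set $\{(\upsilon,\Sigma):|\upsilon|\le b,\ b^{-1}I\preceq\Sigma\preceq bI\}$. Also, $y$ is bounded, and $\ln\pi_k$ and $\upsilon_k(y)$ are bounded and Lipschitz in $\theta$, uniformly in $y$. Consequently:

- $w_k$ is bounded and Lipschitz in $\theta$;
- $e_k$ is Lipschitz in $\theta$, with constant $O(1+|x|^2)$;
- $e_k=-\frac12x^\top\Sigma_k^{-1}x+O(1+|x|)$.

The map $(a_k)\mapsto\ln\sum_k\exp(a_k)$ is $1$-Lipschitz for the maximum norm, which gives (a). It differs from $\max_ka_k$ by at most $\ln K$, which gives (c).

For (b), let $X$ be Gaussian with mean $\upsilon$ and covariance at most $A_\Sigma I$. Then $|X|^2\le2|\upsilon|^2+2A_\Sigma|\xi|^2$ with $\xi$ standard Gaussian. For $A>4A_\Sigma$ it follows that
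$$
\mathbb Ee^{(1+|X|^2)/A}\le e^{(1+2|\upsilon|^2)/A}(1-4A_\Sigma/A)^{-D/2}.
$$
For large $A$ this is at most $2$ for every expert, hence for every mixture. Enlarging $A$ preserves (a)–(c) and ensures $\Theta_m\subset[-A,A]^{p_m}$. ∎

### A.2. Proof of Lemma 4.4: scalar inequalities

Let $v=1-\rho+\rho u$, so that $\psi'(u)=1/v\le1/(1-\rho)$.

(a) Both sides vanish at $u=1$. After division by $\alpha$, their derivatives are $u^{\alpha-1}$ and $\alpha+(1-\alpha)/v$. The weighted arithmetic–geometric mean inequality gives
$$
u^{\alpha-1}\le\alpha+\frac{1-\alpha}u\le\alpha+\frac{1-\alpha}v\quad(u\ge1),\qquad
\alpha+\frac{1-\alpha}v\le\frac1v\le u^{-\rho}\le u^{\alpha-1}\quad(u\le1).
$$
Integrating from $1$ proves the inequality. The derivative of its right side lies between $0$ and $\alpha^2+1-\alpha\le1$.

(b) Let $F(u)=\psi(u)-(u^\alpha-1)/\alpha$, so that $F(1)=0$. For $0<u\le2$ with $u\ne1$, concavity gives
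$$
\frac{u^{1-\alpha}-1}{u-1}\ge2^{1-\alpha}-1\ge1-2\alpha.
$$
Since $vu^{1-\alpha}\le4$ on this range,
$$
\frac{F'(u)}{u-1}=\frac1{vu^{1-\alpha}}\Big(\frac{u^{1-\alpha}-1}{u-1}-\rho\Big)\ge\frac{1-\rho-2\alpha}4=2\alpha .
$$
Hence $F(\bar u)\ge\alpha(\bar u-1)^2$, which is the first inequality. Its right side has Lipschitz constant at most $\alpha/(1-\rho)+2\alpha^2\le1$.

For $u\ge2$ we have $u\psi'(u)\ge2/(1+\rho)\ge1+\alpha$. Integrating from $2$ gives the last inequality, which is an equality for $u\le2$. ∎

### A.3. Proof of Lemma 4.5: large likelihood ratios

In this proof, the constants in $O(\cdot)$ depend only on the collection. Put $\Lambda=1+\ln n$ and $\mathcal B=\{x:|x|^2\le8A_\Sigma\Lambda\}$.

**Step 1: Comparison of two densities on $\mathcal B$.** We claim that any $s=s_\theta$ and $s'=s_{\theta'}$, possibly from different models, satisfy
$$
\sup_{\mathcal B\times\mathcal Y}|\ln(s/s')|=O\Big(\sqrt{\Lambda+\sigma(s)+\sigma(s')}\Big).\tag{A.1}
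$$
By Lemma 4.1(c), it is enough to prove this bound for $\sup_{\mathcal B}|Q_\theta-Q_{\theta'}|$. That quantity is always $O(\Lambda)=O(n^{1/4})$, so we may assume $\sigma(s)+\sigma(s')\le\sqrt n$.

We have $\int|s-s_0|\,dx=2\int(1-u_s)_+s_0\,dx$ and $(1-u_s)_+^2\le r_s$. By the Cauchy–Schwarz inequality, the average of $\int|s-s_0|\,dx$ over $i$ and $Y_i$ is at most $2\sqrt{\sigma(s)/n}\le2n^{-1/4}$. The same holds for $s'$. Hence there is a point $y$ with
$$
\int|s(x\mid y)-s'(x\mid y)|\,dx\le4n^{-1/4}.
$$

Let $a(x)$ and $a'(x)$ be the masses that $s(\cdot\mid y)$ and $s'(\cdot\mid y)$ give to the unit ball centred at $x$. The functions $Q_\theta$ and $Q_{\theta'}$ vary by $O(1+|x|)$ on that ball, so Lemma 4.1(c) gives
$$
-\ln a(x)=Q_\theta(x)+O(1+|x|),\qquad-\ln a'(x)=Q_{\theta'}(x)+O(1+|x|).
$$
For a small $c>0$ depending only on the collection, both quantities are at most $\Lambda/4+O(1)$ when $|x|^2\le c\Lambda$. For such $x$,
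$$
\Big|\ln\frac{a(x)}{a'(x)}\Big|\le\frac{4n^{-1/4}}{\min(a(x),a'(x))}=O(1),
$$
and therefore $|Q_\theta(x)-Q_{\theta'}(x)|=O(\sqrt\Lambda)$. Since $Q_\theta-Q_{\theta'}$ is homogeneous of degree two, the bound extends to $\mathcal B$. This proves (A.1).

**Step 2: Reduction to finitely many functions.** Lemma 4.1(c) gives $s(x\mid y)=O(e^{-|x|^2/(4A_\Sigma)})$ uniformly over the models. Since $G_s\le u_s$,
$$
\mathbb E\,\widehat P\Big(\mathbf 1_{\mathcal B^c}\sup_sG_s\Big)=O\Big(n\int_{\mathcal B^c}e^{-|x|^2/(4A_\Sigma)}dx\Big)=O(1).\tag{A.2}
$$

By Lemma 4.1(a), parameter grids cover $\bigcup_mS_m$ by $N$ nonempty cells, with $\ln N=O(\ln(\Lambda/\alpha))$, such that $|\ln(s/s')|\le\alpha/4$ on $\mathcal B\times\mathcal Y$ whenever $s$ and $s'$ share a cell. For the $j$th cell put
$$
g_j=\mathbf 1_{\mathcal B}\sup_{s\in\text{cell }j}G_s,\qquad\sigma_j=\inf_{s\in\text{cell }j}\sigma(s).
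$$
Number the cells so that $\sigma_1$ is the smallest of the $\sigma_j$.

Let $s$ belong to cell $j$. Since $G$ is a $1$-Lipschitz function of $\ln u$, we have $g_j\le G_s+\alpha/4$. Also $g_j=0$ unless $u_s>2e^{-\alpha/4}$, and in that case $r_s\ge1/2$. Hence
$$
\mathbf 1_{\mathcal B}G_s\le g_j\le G_s+\tfrac\alpha2r_s .
$$
It follows that $Pg_j\le\sigma_j$ and
$$
\widehat P(\mathbf 1_{\mathcal B}G_s)-PG_s-\alpha\sigma(s)\le(\widehat P-P)g_j-\tfrac\alpha2\sigma_j .
$$
Put $\Delta_j=g_j-g_1$. The variable $(\widehat P-P)g_1$ has mean zero, so together with (A.2) we obtain
$$
\mathbb ER\le O(1)+\mathbb E\max_j\big\{(\widehat P-P)\Delta_j-\tfrac\alpha2\sigma_j\big\}.\tag{A.3}
$$

**Step 3: The union bound.** Let $b_j=\Lambda+\sigma_j\ge1$. Apply (A.1) to members of cells $j$ and $1$ whose values of $\sigma$ are at most $\sigma_j+1$. This gives
$$
\|\Delta_j\|_\infty=O(b_j^{1/2}),\qquad P\Delta_j^2\le\|\Delta_j\|_\infty\,P(g_j+g_1)=O(b_j^{3/2}).
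$$
So there is a constant $M=O(1)$ such that the functions $\delta_j=\Delta_j/(Mb_j^{3/4})$ satisfy $|\delta_j|\le1$ and $P\delta_j^2\le1$. As $e^t-1\le t+t^2$ for $|t|\le1$, we get $P(e^{\delta_j}-1)\le P\delta_j+1$.

Let $w=\max_j(\widehat P-P)\delta_j$, which is nonnegative because $\delta_1=0$. Lemma 4.2 with $f_j=e^{\delta_j}$ and $a_j=0$ gives $\mathbb Ee^w\le eN$. Thus $\mathbb P(w>1+\ln N+t)\le e^{-t}$ for $t\ge0$, and
$$
\mathbb Ew^4=O\big((1+\ln N)^4\big)=O\big(\sqrt{\Lambda/\alpha}\big).
$$
Distinguishing the cases $b_j^{1/4}\ge2Mw/\alpha$ and $b_j^{1/4}<2Mw/\alpha$, we find
$$
(\widehat P-P)\Delta_j\le Mb_j^{3/4}w\le\tfrac\alpha2b_j+8M^4\alpha^{-3}w^4 .
$$
Inserting this in (A.3) gives $\mathbb ER\le\frac\alpha2\Lambda+\alpha^{-4}O(\sqrt\Lambda)$. Since $O(\sqrt\Lambda)\le\Lambda/2+O(1)$, this is at most $\alpha^{-4}(C_*+\ln n)$ for a suitable $C_*$. ∎

**Remark A.1 (Entropy alone does not control large tolerances).** This example is not used in the proofs. It explains why Lemma 4.5 needs more than a covering bound.

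Let $s_0$ be uniform on $[0,1]$, without covariates, and let $n$ be large. Take $\lceil\ln^2n\rceil$ disjoint intervals $I_j$ of length $1/n$. Consider the single model formed by $s_0$ and the densities $t_j=1-n^{-1/2}+n^{1/2}\mathbf 1_{I_j}$. Its bracketing entropy is $O(\ln\ln n)$ at every scale, and
$$
J(t_j)=\sqrt n-\frac{\ln n}{2\rho}+O(1).
$$

Fix an integer $k>1/\rho$ and put $\eta=\sqrt n+1-\frac k2\ln n$. With probability $1-O(1/n)$, the largest number of observations in one $I_j$ lies between $k$ and $\ln n$. The upper bound is a union bound. For the lower bound, the probability that all these multinomial counts are below $k$ is at most the product of the individual probabilities [9].

On this event every $\ell(t_j)$ is positive and some $\ell(t_j)$ is at most $\eta$, so that $t_j$ is an $\eta$-minimizer. An estimator that selects it satisfies
$$
\mathbb EJ(\hat s)\ge\eta+\tfrac12(k-1/\rho)\ln n-O(1).
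$$
An entropy-based bound with coefficient $1$ on $\eta$ would give $\eta+O(\ln\ln n)$. So that coefficient, as printed in the general result [5, Theorem 2] quoted in [13], cannot hold uniformly in $\eta$. Theorems 3.1 and 3.2 show that it does hold for GLoME and BLoME models.

## References

[1] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37 (1991), 1034–1054.

[2] A. R. Barron, C. Huang, J. Q. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*, Tampere, 2008.

[3] A. Barron, M. J. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27 (1999), 536–561.

[4] S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714, 2014.

[5] S. X. Cohen and E. Le Pennec. Conditional density estimation by penalized likelihood model selection and applications. arXiv:1103.2021, 2011.

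[6] E. Devijver. Finite mixture regression: a sparse variable selection by model selection for clustering. *Electron. J. Stat.* 9 (2015), 2642–2674.

[7] E. Devijver and M. Gallopin. Block-diagonal covariance selection for high-dimensional Gaussian graphical models. *J. Amer. Statist. Assoc.* 113 (2018), 306–314.

[8] R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton. Adaptive mixtures of local experts. *Neural Comput.* 3 (1991), 79–87.

[9] C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika* 55 (1968), 422–424.

[10] P. Massart. *Concentration Inequalities and Model Selection.* Lecture Notes in Mathematics 1896, Springer, 2007.

[11] C. Maugis and B. Michel. A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* 15 (2011), 41–68.

[12] L. Montuelle and E. Le Pennec. Mixture of Gaussian regressions model with logistic weights, a penalized maximum likelihood approach. *Electron. J. Stat.* 8 (2014), 1661–1695.

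[13] T. Nguyen, H. D. Nguyen, F. Chamroukhi and F. Forbes. A non-asymptotic approach for model selection via penalization in high-dimensional mixture of experts models. *Electron. J. Stat.* 16 (2022), 4742–4822. arXiv:2104.02640.

[14] I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inform. Theory* 62 (2016), 5973–6006.

[15] L. Xu, M. I. Jordan and G. E. Hinton. An alternative model for mixtures of experts. In *Advances in Neural Information Processing Systems* 7, 1995.

[16] T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34 (2006), 2180–2210.
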